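\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathtt X}
\newcommand{\Y}{\mathtt Y}
\newcommand{\x}{\mathtt x}
\newcommand{\y}{\mathtt y}
\newcommand{\w}{\mathtt w}
\newcommand{\rr}{\mathtt r}
\newcommand{\xdag}{\x^\dagger}
\newcommand{\yd}{\y^\delta}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\Ord}{\mathcal O}
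\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Neural operator surrogates for inverse problems:\\
convergence rates attainable in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tikhonov regularization with a neural operator in place of the forward operator has error $\Ord(\sqrt{\delta+\rho})$, where $\delta$ is the noise level and $\rho$ the uniform error of the surrogate, provided that a nonconvex functional is minimized globally. We ask what remains of this rate in polynomial time. We assume a Lipschitz continuous derivative that is smoothing of order $s$, the classical source and smallness conditions, and a surrogate whose values are accurate on a ball of smoothness $\nu\in[0,s]$.

For neural operators of polynomial size whose branch network has one hidden layer, we give a randomized polynomial-time method that uses the weights. If the forward operator is affine, or has a Lipschitz continuous $k$-th derivative with $k\nu\ge s+1/4$, the error is $\Ord(\sqrt{\delta+\rho}+\rho^\beta)$ for every $\beta<s/(s+\nu+1/4)$. Under the planted clique hypothesis this exponent cannot be improved, for logistic or ReLU activation. For the same forward operators, methods that only evaluate a surrogate and its derivatives polynomially often have the smaller optimal exponent $s/(s+\nu+1/2)$, unconditionally. For less smooth operators we also find the exact rate of such methods. The weights again give a larger exponent, whose optimality remains open.
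\end{abstract}

\section{Introduction}

We study the stable solution of an ill-posed equation
\begin{equation}\label{eq:op}
F[\x]=\y ,
\end{equation}
where $F:\D\subseteq\X\to\Y$ is a possibly nonlinear operator between Hilbert spaces. Neither $\y$ nor $F$ is available. We are given data $\yd$ and a \emph{surrogate} $G$ with
\begin{equation}\label{eq:errors}
\norm{\y-\yd}\le\delta\qquad\text{and}\qquad \sup_{\x\in\D}\norm{F[\x]-G[\x]}\le\rho .
\end{equation}
After moving the initial guess to the origin, Tikhonov regularization minimizes
\begin{equation}\label{eq:tik}
\mathbf T[\x]:=\norm{G[\x]-\yd}^2+\alpha\norm{\x}^2\quad\text{over }\x\in\D
\end{equation}
up to a tolerance $\eta$. Under a source condition, the choice $\rho\sim\alpha\sim\delta$, $\eta\sim\delta^2$ gives the optimal rate $\Ord(\sqrt\delta)$. This goes back to \cite{EKN,NS}, with finite element operators as surrogates. Scherzer, Vu and Yan \cite{SVY} carried it over to the neural operators of \cite{CC,Lu}.

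Their result leaves open whether the regularized solution can be found. Condition \eqref{eq:errors} says nothing about $G'$, and \eqref{eq:tik} can have many local minima. In the experiments of \cite{SVY}, which use a gradient method, a more accurate surrogate does not always give a better reconstruction. This leads to the question of the present paper: \emph{how accurate must a neural operator be, if the reconstruction is to be computed in polynomial time?}

Recent work on surrogates either treats global minimizers \cite{SVY,BLLV} or assumes in addition that $G'$ approximates $F'$ \cite{GILW}. In convex optimization with erroneous function values, it is known that evaluation-based methods lose a factor $n^{1/2}$ in dimension $n$, up to logarithms \cite{SV,RL,PPTG}. Those lower bounds do not apply to a network whose weights are known. Hardness results for computations with known networks are given in \cite{FGZ}, but without the promise that the network is close to a smooth function. We show that under this promise, and for one hidden layer, the weights reduce the loss from $n^{1/2}$ to $n^{1/4}$. A further reduction of the exponent would refute the planted clique hypothesis.

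The results involve three parameters, defined in Section~\ref{sec:assump}: the smoothing order $s>0$ of $F'$, the smoothness $\nu\in[0,s]$ of the set $\D$, and the number $k$ of Lipschitz continuous derivatives of $F$. The value $k=\infty$ stands for affine $F$. The case $\nu=0$ is a ball of $\X$, as in \cite{SVY}, while $\nu>0$ gives compact sets, as in \cite{CC}. The source condition and its smallness condition are assumed throughout. The paper proceeds as follows.
\begin{enumerate}
\item \textbf{Reduction to gradients.} After two examples (Section~\ref{sec:examples}), we reduce \eqref{eq:op} to the recovery of finite dimensional gradients (Section~\ref{sec:iteration}).
\item \textbf{A method that reads the weights.} We prove a Bernstein inequality for shallow networks (Section~\ref{sec:gradients}). For neural operators of polynomial size it yields a polynomial-time method with error $\Ord(\sqrt{\delta+\rho}+\rho^\beta)$ for all $\beta$ below an explicit $\beta_*$ (Theorem~\ref{th:upper}). If $k=\infty$ or $k\nu\ge s+1/4$, then $\beta_*=s/(s+\nu+1/4)$.
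\item \textbf{Optimality.} Under the planted clique hypothesis, no polynomial-time method exceeds the exponent $s/(s+\nu+1/4)$ for logistic or ReLU networks, even if $F$ is linear (Theorem~\ref{th:hard}).
\item \textbf{Methods that only evaluate the surrogate.} For every $k$, we determine up to constants the best error attainable from $M$ evaluations of a general surrogate and its derivatives, once $M$ exceeds a fixed power of $1/\rho$ (Theorem~\ref{th:black}). Its exponent is always smaller than $\beta_*$. For $k=1$ and $\rho=\delta$, the rate $\Ord(\sqrt\delta)$ requires $\exp(c\,\delta^{-1/(2s)})$ evaluations.
\end{enumerate}
Table~\ref{ta:rates} compares the three resulting rates. All lower bounds are worst-case statements over the class of problems.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Resources & Exponent of $\rho$ in the error & Accuracy for $\Ord(\sqrt\delta)$ if $\nu=s$\\
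\hline
Unlimited computation & $1/2$ & $\rho\approx\delta$\\
Polynomial time, weights known & $\min\{\frac12,\frac{s}{s+\nu+1/4}\}$ & $\rho\approx\delta^{1+1/(8s)}$\\
Polynomially many evaluations & $\min\{\frac12,\frac{s}{s+\nu+1/2}\}$ & $\rho\approx\delta^{1+1/(4s)}$\\
\hline
\end{tabular}
\caption{Critical exponents for $k=\infty$ or $k\nu\ge s+1/4$. The first row is classical. Optimality in the second row is conditional on the planted clique hypothesis.}
\label{ta:rates}
\end{table}

\section{General assumptions}\label{sec:assump}

\begin{notation}
$\X$ and $\Y\neq\{0\}$ are real separable Hilbert spaces, and $(e_j)_{j\in\N}$ is an orthonormal basis of $\X$. We write $P_n$ for the orthogonal projector onto $\X_n:=\operatorname{span}\{e_1,\dots,e_n\}$, with $P_0=0$. We identify $\X_n$ with $\R^n$, whose norm is also written $|\cdot|$ and whose closed unit ball is $B$. For $\nu\ge0$ let
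\[
\K_\nu:=\{\x\in\X:\norm{(I-P_{j-1})\x}\le j^{-\nu}\text{ for all }j\in\N\}.
\]
\end{notation}

The sets $\K_\nu$ are convex and symmetric, decrease in $\nu$, and are mapped into themselves by $P_n$. The set $\K_0$ is the unit ball. Moreover,
\begin{equation}\label{eq:inball}
\x\in\X_n\ \text{ and }\ \norm{\x}\le n^{-\nu}\quad\Longrightarrow\quad\x\in\K_\nu .
\end{equation}

We fix $k\in\N\cup\{\infty\}$, numbers $s>0$ and $0\le\nu\le s$, and positive constants $L_0,L_1,L_k,R,\rr$ with
\[
\mu:=1-L_1R>0\qquad\text{and}\qquad \rr>2L_0R .
\]
In statements about running time these numbers are rational. We put
\[
\D:=\rr\K_\nu,\qquad \bar\nu:=\max\{\nu,s/k\}\in[\nu,s],
\]
with $1/\infty=0$. The letters $C,c$ denote positive constants that depend only on the fixed parameters. A problem $(F,\xdag,\yd,G)$ is called \emph{admissible} for $(\delta,\rho)$ if it has the following properties.
\begin{itemize}
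\item \emph{Smoothness.} $F$ is Fr\'echet differentiable near $\D$, and $F'$ is $L_1$-Lipschitz on $\D$. If $k<\infty$, then $F^{(k)}$ exists near $\D$ and is $L_k$-Lipschitz on $\D$. If $k=\infty$, then $F$ is affine.
\item \emph{Smoothing of order $s$.} For all $\x\in\D$ and $j\in\N$,
\begin{equation}\label{eq:smoothing}
\norm{F'[\x](I-P_{j-1})}\le L_0j^{-s}.
\end{equation}
Equivalently, $F'[\x]^*p\in L_0\K_s$ whenever $\norm p\le1$.
\item \emph{Source condition.} $\xdag\in\D$ and $\xdag=-F'[\xdag]^*\omega$ with $\norm\omega\le R$.
\item \emph{Data and surrogate.} \eqref{eq:errors} holds with $\y=F[\xdag]$.
\end{itemize}
For $k=1$ and $\nu=0$ this is the framework of \cite{SVY} with two additions. The Lipschitz bound is required between any two points of $\D$, and \eqref{eq:smoothing} quantifies the compactness of $F'$. Every solution $\xdag$ lies in $L_0R\K_s$. Thus $\nu=s$ means that $G$ is accurate on a multiple of the smoothness class containing the solutions.

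A \emph{method} knows the fixed parameters, $\delta$, $\rho$ and $\yd$, has some form of access to $G$, and may be randomized. It has \emph{error at most $e$} if, for every admissible problem under consideration, its output $\hat\x$ satisfies $\norm{\hat\x-\xdag}\le e$ with probability at least $2/3$. We always take $\delta$ and $\rho>0$ sufficiently small.

\begin{lemma}\label{le:taylor}
Let $\x\in\D$, $d=\x-\xdag$, $\Delta=F[\x]-F[\xdag]$ and $\norm p\le1$. Then
\[
\inner{\xdag}{d}\ge-R\norm\Delta-\tfrac12L_1R\norm d^2,
\qquad
\inner{F'[\x]^*p}{d}\ge\inner p\Delta-\tfrac12L_1\norm d^2 .
\]
\end{lemma}
\begin{proof}
Since $\D$ is convex, both $F'[\xdag]d$ and $F'[\x]d$ differ from $\Delta$ by at most $\frac12L_1\norm d^2$. For the first inequality use also $\inner{\xdag}d=-\inner\omega{F'[\xdag]d}$.
\end{proof}

\begin{remark}[The classical rate]\label{re:classical}
Let $\x$ minimize \eqref{eq:tik} with tolerance $\eta$, and put $z=\norm{G[\x]-\yd}$. Comparing $\mathbf T[\x]$ with $\mathbf T[\xdag]$ and using the first inequality of Lemma~\ref{le:taylor}, we get
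\[
z^2+\alpha\mu\norm{\x-\xdag}^2\le(\delta+\rho)^2+\eta+2\alpha R(z+\delta+\rho).
\]
Hence $\alpha\mu\norm{\x-\xdag}^2\le(\delta+\rho+\alpha R)^2+\eta$. For $\alpha\sim\delta+\rho$ and $\eta=\Ord(\alpha^2)$, this is the rate $\Ord(\sqrt{\delta+\rho})$ of \cite{NS,SVY}.
\end{remark}

\section{Examples}\label{sec:examples}

The two model problems of \cite{EKN,SVY} satisfy these assumptions. In both, $F[\x]=A_\x^{-1}f$ with fixed $f\in L^2(0,1)$. The operator $A_\x:H^2\cap H^1_0\to L^2=\Y$ depends affinely and boundedly on $\x$, and $A_0$ is invertible. By the Neumann series, all derivatives of $F$ are bounded on a ball of sufficiently small radius $\rr$. We may therefore take $\nu=0$ and any finite $k$. It remains to check \eqref{eq:smoothing}.

\begin{example}[The $a$-example]\label{ex:a}
Let $\X=H^1(0,1)$ and $A_\x u=-((\x^{(0)}+\x)u')'$, where $\x^{(0)}\in\X$ has a positive minimum. Then
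\[
\inner{F'[\x]z}{p}=-\int_0^1 z\,\phi,\qquad \phi=(A_\x^{-1}f)'(A_\x^{-1}p)',\qquad \norm\phi_{H^1}\le C\norm p .
\]
Let $e_j$ be the normalized multiple of $\cos((j-1)\pi t)$. These functions are an orthogonal basis of both $L^2$ and $H^1$. If $P_{j-1}z=0$, the integral is therefore bounded by $\norm z_{H^1}\norm\phi_{H^1}/(1+\pi^2(j-1)^2)$. Thus $s=2$.
\end{example}

\begin{example}[The $c$-example]\label{ex:c}
Let $\X=L^2(0,1)$ and $A_\x u=-u''+(\x^{(0)}+\x)u$ with $0\le\x^{(0)}\in\X$. Then $F'[\x]^*p=-(A_\x^{-1}f)(A_\x^{-1}p)$ has norm at most $C\norm p$ in $H^2\cap H_0^1$. With the sine basis, again $s=2$.
\end{example}

We return to these examples in Section~\ref{sec:black}.

\section{Regularization with inexact adjoints}\label{sec:iteration}

\subsection{A globally convergent iteration}

Because $L_1R<1$, the functional $\frac12\norm\x^2+R\norm{F[\x]-\yd}$ is strongly convex on $\D$. This is an instance of the weak convexity of composite functions \cite{DP}, and the unsquared residual acts as an exact penalty, as in \cite{BO}. We use an inexact subgradient method for this functional. It resembles the modified Landweber iteration of \cite{Sch}, with a normalized residual.

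\begin{lemma}\label{le:iteration}
Let $n\ge2$, $\gamma=1/\lceil n^{2s}\rceil$ and $T=\lceil(\gamma\mu)^{-1}\log(1/\gamma)\rceil$. Starting from $\x_0=0$, let
\begin{equation}\label{eq:iteration}
\x_{t+1}=(1-\gamma)\x_t-\gamma R\,\hat v_t ,
\end{equation}
where $p_t\in\Y$ and $\hat v_t\in\X_n$ satisfy
\begin{gather}
\norm{p_t}\le1,\qquad \inner{p_t}{G[\x_t]-\yd}\ge\norm{G[\x_t]-\yd}-\rho,\label{eq:p}\\
\norm{\hat v_t-P_nF'[\x_t]^*p_t}\le L_0n^{-s}.\label{eq:adjoint}
\end{gather}
Then all iterates lie in $\X_n\cap2L_0R\K_s\subseteq\D$, and
\[
\norm{\x_T-\xdag}\le C\big(\sqrt{\delta+\rho}+n^{-s}\big).
\]
\end{lemma}
\begin{proof}
If $\x_t\in\D$, then $\hat v_t\in2L_0\K_s$ by \eqref{eq:inball}, \eqref{eq:smoothing} and \eqref{eq:adjoint}. The first claim follows by convexity and induction.

Put $d_t=\x_t-\xdag$, $\Delta_t=F[\x_t]-F[\xdag]$ and $z_t=\x_t+R\hat v_t$. Then $d_{t+1}=d_t-\gamma z_t$ and $\norm{z_t}\le4L_0R$. From \eqref{eq:errors} and \eqref{eq:p} we get $\inner{p_t}{\Delta_t}\ge\norm{\Delta_t}-3(\delta+\rho)$. Also $\norm{\hat v_t-F'[\x_t]^*p_t}\le2L_0n^{-s}$. We apply both inequalities of Lemma~\ref{le:taylor}. The terms $R\norm{\Delta_t}$ cancel, and we obtain
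\[
\inner{z_t}{d_t}\ge\mu\norm{d_t}^2-3R(\delta+\rho)-2L_0Rn^{-s}\norm{d_t}
\ge\tfrac\mu2\norm{d_t}^2-C(\delta+\rho+n^{-2s}).
\]
Since $\gamma\le n^{-2s}$, it follows that
\[
\norm{d_{t+1}}^2\le(1-\gamma\mu)\norm{d_t}^2+C\gamma(\delta+\rho+n^{-2s}).
\]
Iterating this, with $\norm{d_0}\le L_0R$ and $(1-\gamma\mu)^T\le\gamma$, proves the estimate.
\end{proof}

The normalized residual satisfies \eqref{eq:p}; if the residual vanishes, take $p_t=0$. The whole difficulty is to achieve \eqref{eq:adjoint} from $G$.

\subsection{Difference quotients of the surrogate}

For $k<\infty$ let $c_1,\dots,c_k$ solve the Vandermonde system
\[
\sum_{i=1}^kc_i\,(i/k)=1,\qquad \sum_{i=1}^kc_i\,(i/k)^{2j-1}=0\quad(2\le j\le k),
\]
and put $C_k=\sum_i|c_i|\ge1$. For given $\x$, $p$ and $h>0$ define
\begin{equation}\label{eq:gh}
g_h(u):=\frac1{2h}\sum_{i=1}^kc_i\,\big\langle p,\;G[\x+\tfrac ikhu]-G[\x-\tfrac ikhu]\big\rangle,\qquad u\in B\subseteq\X_n .
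\end{equation}
For $k=\infty$ we use the formula belonging to $k=1$, and read $h^k$ as $0$.

\begin{lemma}\label{le:difference}
Let $\x\in2L_0R\K_s$, $\norm p\le1$, $0<h\le(\rr-2L_0R)n^{-\nu}$ and $v=P_nF'[\x]^*p$. Then \eqref{eq:gh} evaluates $G$ only in $\D$. There is an odd $\lambda$-Lipschitz function $r:B\to\R$ such that $g=g_h$ satisfies
\begin{equation}\label{eq:model}
|g(u)-\inner vu-r(u)|\le\ve\quad\text{for all }u\in B,
\end{equation}
where $\ve=C_k\rho/h$ and $\lambda=C_kL_kh^k$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:inball}. Replacing $G$ by $F$ changes \eqref{eq:gh} by at most $\ve$. If $F$ is affine, the result is $\inner vu$. Otherwise split $z\mapsto\inner p{F[\x+z]}$ on $\X_n$ into its Taylor polynomial of degree $k$ and a remainder. By the choice of the $c_i$, the polynomial contributes exactly $\inner vu$. The gradient of the remainder is bounded by $L_kh^k$ for $|z|\le h$. Its contribution $r$ is therefore odd and $\lambda$-Lipschitz.
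\end{proof}

\section{Gradients of neural functions}\label{sec:gradients}

In this section we recover $v$ from \eqref{eq:model} when $g$ is a sum of ridge functions,
\begin{equation}\label{eq:ridge}
g(u)=\sum_{j=1}^K\psi_j(\inner{w_j}u),\qquad u\in\R^n,\qquad \tfrac12\le|w_j|\le1,\qquad\sum_{j=1}^K\sup_{\R}|\psi_j|\le A,
\end{equation}
with continuous $\psi_j$. We write $|z|_W:=\max_j|\inner{w_j}z|$. Let $Z$ be a standard Gaussian vector in $\R^n$, and let $\ell\ge\max\{1,2\log(A/\ve)\}$ be an integer. Define
\begin{equation}\label{eq:b}
\tau:=\frac1{4\sqrt{n+\ell}},\qquad \bar g(u):=\E\, g(u+\tau Z),\qquad b:=\nabla\bar g(0)=\tau^{-1}\E[g(\tau Z)Z].
\end{equation}
The vector $b$ is the usual Gaussian gradient estimate \cite{NeSp}. Its error can be of order $\ve\sqrt n$. The next theorem shows that the error can be this large only in directions that are correlated with some neuron.

\subsection{A Bernstein inequality}

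\begin{theorem}\label{th:bernstein}
Let $g$ satisfy \eqref{eq:model} and \eqref{eq:ridge}, where $r$ is odd and $\lambda$-Lipschitz, $0<\ve\le A$ and $\lambda\le A$. Then for all $z\in\R^n$
\begin{equation}\label{eq:bernstein}
|\inner{b-v}z|\le128\,\ell\ve\sqrt{n+\ell}\;|z|_W+\ell(16\ve+\lambda)|z| .
\end{equation}
\end{theorem}
\begin{proof}
We may assume $|z|=1$. Put $\varphi(t):=\bar g(tz)$, so that $\varphi'(0)=\inner bz$.

\emph{Step 1: $\varphi$ is nearly affine on $[-\frac12,\frac12]$.}
Extend $r$ to $\R^n$ by composing it with the projection onto $B$. The extension is $\lambda$-Lipschitz and bounded by $\lambda$. From \eqref{eq:model} we get $|v|\le3A$. Hence $e(u):=g(u)-\inner vu-r(u)$ satisfies $|e(u)|\le2A+3A|u|$ on $\R^n$, and $|e|\le\ve$ on $B$. Since $\E\exp(|Z|^2/4)=2^{n/2}$,
\[
\Prob(\tau|Z|>\tfrac12)\le2^{n/2}\exp(-n-\ell)\le\exp(-\ell).
\]
For $|u|\le\frac12$ we have $\E|e(u+\tau Z)|^2\le(5A)^2$. The Cauchy--Schwarz inequality gives
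\[
\E|e(u+\tau Z)|\le\ve+5A\exp(-\ell/2)\le6\ve .
\]
With $r_0:=\E\,r(\tau Z)$ we conclude that
\begin{equation}\label{eq:nearaffine}
|\varphi(t)-r_0-t\inner vz|\le6\ve+\lambda|t|\quad\text{for }|t|\le\tfrac12 .
\end{equation}

\emph{Step 2: $\varphi$ is nearly a polynomial of degree $\ell$.}
Let $\Gamma_j$ be the centered Gaussian density on $\R$ with variance $\tau^2|w_j|^2\ge\tau^2/4$. Then
\[
\varphi(t)=\sum_{j=1}^K\int_\R\psi_j(\xi)\,\Gamma_j(t\inner{w_j}z-\xi)\,\mathrm d\xi .
\]
For real $\xi,\xi'$ we have $|\Gamma_j(\xi+\mathrm i\xi')|\le\exp(2\xi'^2/\tau^2)\,\Gamma_j(\xi)$. So $\varphi$ extends to an entire function with
\[
|\varphi(t)|\le A\exp\big(2|t|^2|z|_W^2/\tau^2\big),\qquad t\in\mathbb C .
\]
Let $t_0:=\min\{\frac12,\tau/(4|z|_W)\}$. Then $|\varphi|\le2A$ on the disc $|t|\le2t_0$. By Cauchy's estimates, the Taylor polynomial $\varphi_\ell$ of degree $\ell$ at $0$ satisfies
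\[
|\varphi-\varphi_\ell|\le2A\,2^{-\ell}\le2\ve\quad\text{on }[-t_0,t_0].
\]

\emph{Step 3: Conclusion.}
By \eqref{eq:nearaffine}, the polynomial $\pi(t):=\varphi_\ell(t)-r_0-t\inner vz$ is bounded by $8\ve+\lambda t_0$ on $[-t_0,t_0]$. Its degree is at most $\ell$. The classical Bernstein inequality \cite[Chapter 4]{DL} states that $|\pi'(0)|\le\ell t_0^{-1}\max_{[-t_0,t_0]}|\pi|$. Hence
\[
|\inner{b-v}z|=|\pi'(0)|\le\ell\,(8\ve/t_0+\lambda).
\]
Since $1/t_0\le2+16\sqrt{n+\ell}\,|z|_W$, this is \eqref{eq:bernstein}.
\end{proof}

\subsection{Correction along the neurons}

Each number $\inner v{w_j}$ is a single directional derivative, and a difference quotient determines it with no loss in $n$. We use these $K$ numbers to correct $b$.

\begin{corollary}\label{co:projection}
In the setting of Theorem~\ref{th:bernstein}, let $|\hat b-b|\le2\ve$ and $|m_j-\inner v{w_j}|\le\ve_1$ for all $j$. Let $\hat v$ be the Euclidean projection of $\hat b$ onto the polyhedron
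\[
\{v'\in\R^n:\ |\inner{v'}{w_j}-m_j|\le\ve_1,\ j=1,\dots,K\}.
\]
Then
\begin{equation}\label{eq:quarter}
|\hat v-v|\le16\sqrt{\ell\ve\ve_1}\,(n+\ell)^{1/4}+\ell(18\ve+\lambda).
\end{equation}
\end{corollary}
\begin{proof}
Put $z=\hat v-v$. Since $v$ belongs to the polyhedron, $|z|_W\le2\ve_1$ and $\inner{\hat b-\hat v}z\ge0$. By \eqref{eq:bernstein},
\[
|z|^2\le\inner{\hat b-v}z\le256\,\ell\ve\ve_1\sqrt{n+\ell}+\ell(18\ve+\lambda)|z| .
\]
Solving this quadratic inequality gives \eqref{eq:quarter}.
\end{proof}

\section{Regularization with neural operators in polynomial time}\label{sec:upper}

\begin{definition}[Neural operator]\label{de:no}
Let $\sigma:\R\to\R$ be $1$-Lipschitz, and computable in time polynomial in the length of its argument and the number of required digits. A \emph{neural operator} is a map
\begin{equation}\label{eq:no}
G[\x]=\sum_{j=1}^K\sigma(\inner{\w_j}\x+\theta_j)\,\y_j,\qquad\w_j\in\X,\quad\theta_j\in\R,\quad\y_j\in\Y .
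\end{equation}
It has \emph{size exponent} $q$ if $K$, $\norm{\w_j}$, $|\theta_j|$ and $\norm{\y_j}$ are all at most $\rho^{-q}$.
\end{definition}

Admissible activations include the logistic function $(1+\exp(-t))^{-1}$, the other sigmoids listed in \cite{SVY}, and the ReLU. On Sobolev spaces of continuous functions, the networks of \cite{CC,SVY} have the form \eqref{eq:no}. There $\inner{\w_j}\cdot$ is a combination of point evaluations, and $\y_j$ is a multiple of a trunk neuron.

\begin{definition}[Polynomial time]
The input consists of $\delta$, $\rho$, the $\theta_j$, and the coordinates of $\w_j$, $\y_j$ and $\yd$ in $(e_j)$ and in a fixed orthonormal basis of $\Y$. All are given as finite lists of rational numbers. A method runs in \emph{polynomial time} if it is a randomized algorithm whose bit complexity is polynomial in $1/\rho$ and in the length of the input.
\end{definition}

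Define
\begin{equation}\label{eq:beta}
\beta_*:=s\cdot\min\left\{\frac1{s+\bar\nu},\ \frac2{2s+\nu+\bar\nu+\frac12},\ \frac{2-\frac1{k+1}}{2s+\bar\nu+\frac12}\right\}.
\end{equation}

\begin{theorem}[Rates from the weights]\label{th:upper}
Let $q\ge1$ and $0<\beta<\beta_*$. There is a polynomial-time method whose error is at most
\[
C\big(\sqrt{\delta+\rho}+\rho^\beta\big)
\]
on all admissible problems in which $G$ is a neural operator with size exponent $q$. The required smallness of $\rho$ depends also on $q$ and $\beta$. Moreover:
\begin{itemize}
\item if $k=\infty$ or $k\nu\ge s+\frac14$, then $\beta_*=s/(s+\nu+\frac14)$;
\item if $k=1$, then $\beta_*=s/(2s+\frac13)$;
\item in all cases, $\beta_*>s/(s+\bar\nu+\frac12)$.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that $q$ and $\beta$ are rational. With a small rational $\iota>0$, put
\[
n=\lceil\rho^{-\beta/s}\rceil,\qquad h=n^{-\bar\nu-\iota},\qquad h_1=\min\{n^{-\nu-\iota},\rho^{1/(k+1)}\}.
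\]
For small $\rho$, both $h$ and $h_1$ are allowed in Lemma~\ref{le:difference}. We run the iteration \eqref{eq:iteration}. Consider one step, with $\x=\x_t$, $p=p_t$ and $v=P_nF'[\x]^*p$, and suppose that \eqref{eq:adjoint} held in all previous steps.

\emph{The ridge structure.}
Neurons with $P_n\w_j=0$ do not contribute to \eqref{eq:gh}. For the others, scale $P_n\w_j$ by a power of $2$ to a vector $w_j$ with $\frac12\le|w_j|\le1$. If none remains, add the direction $e_1$ with a zero profile. On $B$ we then have $g_h(u)=\sum_j\psi_j(\inner{w_j}u)$. Because $\sigma$ is $1$-Lipschitz, $|\psi_j|\le2C_k\norm{\w_j}\norm{\y_j}$ on $[-1,1]$. Extend each $\psi_j$ continuously by constants. For small $\rho$, the resulting function $g$ satisfies \eqref{eq:ridge} with $A=\rho^{-3q-1}$.

By Lemma~\ref{le:difference}, it also satisfies \eqref{eq:model} with
\[
\ve=C_k\rho\,n^{\bar\nu+\iota},\qquad\lambda\le Cn^{-s-\iota}.
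\]
Since $\ve\ge\rho$, we can take $\ell=\Ord(\log(1/\rho))$.

\emph{The estimator.}
Let $m_j=g_{h_1}(w_j)$. Lemma~\ref{le:difference} gives $|m_j-\inner v{w_j}|\le\ve_1/2$, where
\[
\ve_1:=2C_k(\rho/h_1+L_kh_1^k)\le C\big(\rho\,n^{\nu+\iota}+\rho^{1-1/(k+1)}\big).
\]
Let $\hat b$ be the average of $N$ independent copies of $\tau^{-1}g(\tau Z)Z$. Then $\E|\hat b-b|^2\le A^2n/(N\tau^2)$. For $N=\lceil10TA^2n/(\tau\ve)^2\rceil$, we have $|\hat b-b|\le\ve$ with probability at least $1-1/(10T)$. We take for $\hat v_t$ the projection of Corollary~\ref{co:projection}.

\emph{The error.}
We have $n^s\lambda\le Cn^{-\iota}$, $n^s\ve\le C\rho\,n^{s+\bar\nu+\iota}$ and
\[
n^{2s+1/2}\ve\ve_1\le C\rho^2n^{2s+\nu+\bar\nu+1/2+2\iota}+C\rho^{2-1/(k+1)}n^{2s+\bar\nu+1/2+\iota}.
\]
Since $\beta<\beta_*$, all these quantities are bounded by a constant times a positive power of $\rho$, once $\iota$ is small. In particular $\ve,\lambda\le A$. This power absorbs the factors $\ell$ in \eqref{eq:quarter}, so that $|\hat v_t-v|\le\frac12L_0n^{-s}$ for small $\rho$. With probability at least $9/10$, condition \eqref{eq:adjoint} therefore holds in all $T$ steps. Lemma~\ref{le:iteration} gives the stated error.

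\emph{The running time.}
The numbers $n$, $T$, $N$ and $K$ are polynomial in $1/\rho$. The projection is a convex quadratic program, which for rational data is solvable exactly in polynomial time \cite{KTK}. The estimates leave room for rounding: $\rho$ in \eqref{eq:p}, $\ve$ in $\hat b$, $\ve_1/2$ in $m_j$, and $\frac12L_0n^{-s}$ in \eqref{eq:adjoint}. The last margin covers the rounding of $\x_{t+1}$, and $\ve_1$ itself may be rounded up. The Lipschitz constants of $G$ and $g$ are polynomial in $1/\rho$, so polynomially many digits suffice throughout.

\emph{The value of $\beta_*$.}
If $k=\infty$ or $k\nu\ge s+\frac14$, then $\bar\nu=\nu$. The second entry in \eqref{eq:beta} is then $1/(s+\nu+\frac14)$, which is less than the first. It equals the third if $k=\infty$, and for finite $k$ it is at most the third exactly when $k\nu\ge s+\frac14$. If $k=1$, then $\bar\nu=s$, and the third entry $1/(2s+\frac13)$ is the smallest. Finally, the first two entries always exceed $1/(s+\bar\nu+\frac12)$. The third does so if $k=\infty$ or $k\bar\nu+k/2>s$, which holds by the definition of $\bar\nu$.
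\end{proof}

\section{Optimality of the exponent}\label{sec:hard}

\begin{definition}[Planted clique hypothesis]
Let $0<\iota<\frac12$ and $\kappa=\lceil n^{1/2-\iota}\rceil$. In the \emph{null model}, the edges of a graph on $2n$ vertices are present independently with probability $\frac12$. In the \emph{planted model}, all edges among $\kappa$ uniformly chosen vertices are added. The hypothesis states that, for every $\iota$ and every randomized polynomial-time test between the two models, the sum of the two error probabilities has lower limit greater than $\frac13$ as $n\to\infty$.
\end{definition}

This is a standard unproved assumption of average-case complexity; see \cite{BR,WBP}. From these papers we also take the passage to a bipartite adjacency matrix. In \cite{WBP} it is used to show that the restricted isometry property is hard to certify. Our reduction has a different task. From the graph alone, it must build a network that is \emph{uniformly} close to a linear function determined by the unknown clique.

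\subsection{A network associated with a graph}

Let $H\in\{\pm1\}^{n\times n}$ have $H_{il}=1$ exactly if the vertices $i$ and $n+l$ are adjacent. For $E\subseteq\{1,\dots,n\}$ put
\[
\xi_E:=\Big(\prod_{i\in E}H_{il}\Big)_{l=1}^n\in\{\pm1\}^n .
\]
We use the soft threshold $S_\vartheta(t):=\operatorname{sign}(t)\max\{|t|-\vartheta,0\}$. It satisfies $|S_\vartheta(t)-t|\le\vartheta$ and
\begin{equation}\label{eq:soft}
|S_{2\vartheta}(t+t')|\le|S_\vartheta(t)|+|S_\vartheta(t')|,\qquad
|S_{2\vartheta}(t+t')-t'|\le3\vartheta+|S_\vartheta(t)| .
\end{equation}
The network has one unit for each \emph{pair} of rows:
\begin{equation}\label{eq:graphnet}
g(u):=\sum_{|E|=2}S_{2\vartheta}(\inner{\xi_E}u),\qquad\vartheta:=\lceil8\sqrt{C_0}\log^2n\rceil .
\end{equation}
Here $C_0$ is the absolute constant in the following consequence of the restricted isometry theorem for bounded orthonormal systems.

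\begin{theorem}[{\cite{RV}, \cite[Theorem 12.31]{FR}}]\label{th:rip}
Let $\phi_1,\dots,\phi_N$ be orthonormal with respect to a probability measure, with $|\phi_i|\le1$, and let $z_1,\dots,z_m$ be independent samples from this measure. If $m\ge C_0d\log^4N$, then with probability at least $1-N^{-\log^3N}$ every submatrix of $(\phi_i(z_l))_{l,i}$ with $d$ columns has spectral norm at most $\sqrt{2m}$.
\end{theorem}

\begin{lemma}\label{le:sparse}
In the null model, let $J\subseteq\{1,\dots,n\}$ be fixed with $|J|\ge16C_0\log^4n$. With probability $1-o(1)$, uniformly in $J$,
\[
\sum_{1\le|E|\le2}|S_\vartheta(\inner{\xi_E}u)|\le|J|\quad\text{for all $u\in B$ supported in $J$.}
\]
\end{lemma}
\begin{proof}
The functions $z\mapsto\prod_{i\in E}z_i$, $1\le|E|\le2$, are orthonormal on $\{\pm1\}^n$. Their number $N$ lies between $n$ and $n^2$. The columns of $H$ indexed by $J$ are $m=|J|$ independent samples. Take $d=\lfloor m/(C_0\log^4N)\rfloor\ge1$, so that $d\vartheta^2\ge2m$.

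On the event of Theorem~\ref{th:rip}, any $d$ of the numbers $\inner{\xi_E}u^2$ have sum at most $2m$. Hence fewer than $d$ of them exceed $\vartheta^2$. Only these contribute, and $|S_\vartheta(t)|\le t^2/\vartheta$. The sum is therefore at most $2m/\vartheta\le m$ for large $n$.
\end{proof}

In the planted model let $I$ and $J$ be the sets of rows and columns of $H$ that belong to the clique. Put
\[
v:=|J|^{-1/2}\mathbf 1_J,\qquad\Lambda:=\binom{|I|}2|J|^{1/2}.
\]

\begin{lemma}\label{le:planted}
With probability $1-o(1)$ the following holds. In the null model, $|g|\le n$ on $B$. In the planted model, $\kappa^{5/2}/40\le\Lambda\le\kappa^{5/2}$ and
\begin{equation}\label{eq:planted}
|g(u)-\Lambda\inner vu|\le3\vartheta n\quad\text{for all }u\in B .
\end{equation}
\end{lemma}
\begin{proof}
The null case follows from Lemma~\ref{le:sparse} applied to the set of all columns.

In the planted case $|I|+|J|=\kappa$. By Chebyshev's inequality, $|I|,|J|\ge\kappa/3$ with probability $1-o(1)$, which gives the bounds on $\Lambda$. Condition on such $I$ and $J$. Then $H$ arises from a null matrix $H^0$ by setting the entries in $I\times J$ to $1$. Let $\xi_E^0$ be the vectors belonging to $H^0$. We apply Lemma~\ref{le:sparse} to $H^0$ twice, with the set of all columns and with $J$.

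Split $u=u'+u''$, where $u''$ is supported in $J$ and $u'$ vanishes on $J$. Then
\[
\inner{\xi_E}u=\inner{\xi_E^0}{u'}+\inner{\xi^0_{E\setminus I}}{u''}.
\]
For the $\binom{|I|}2$ pairs $E\subseteq I$, the last term equals $\inner{\mathbf 1_J}u$, and we use the second inequality in \eqref{eq:soft}. For all other pairs we use the first. A given nonempty set occurs as $E\setminus I$ for at most $|I|$ pairs $E$. Consequently
\begin{align*}
|g(u)-\Lambda\inner vu|
&\le3\vartheta\binom{|I|}2+\sum_{|E|=2}|S_\vartheta(\inner{\xi_E^0}{u'})|+|I|\sum_{1\le|E|\le2}|S_\vartheta(\inner{\xi_E^0}{u''})|\\
&\le\tfrac32\vartheta\kappa^2+n+|I||J| .
\end{align*}
For large $n$ we have $\kappa^2\le n$, and \eqref{eq:planted} follows.
\end{proof}

The slope $\Lambda$ exceeds the error in \eqref{eq:planted} by a factor of almost $n^{1/4}$ when $\iota$ is small. This matches the factor in \eqref{eq:quarter}.

\subsection{The lower bound}

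We need an elementary approximation by logistic neurons. Let $\psi$ be $1$-Lipschitz, let $t_i=t_0+i\Delta$ for $0\le i\le m$, and let $\sigma$ be logistic. For $t\in[t_0,t_m]$,
\begin{equation}\label{eq:stair}
\Big|\psi(t)-\psi(t_0)-\sum_{i=1}^m\big(\psi(t_i)-\psi(t_{i-1})\big)\,\sigma\Big(\frac{t-t_i}\Delta\Big)\Big|\le5\Delta .
\end{equation}
Indeed, with the unit step function in place of $\sigma$ the error is at most $\Delta$. Passing to $\sigma$ adds at most $\Delta\sum_i\exp(-|t-t_i|/\Delta)\le4\Delta$. The constant $\psi(t_0)$ is represented by a neuron with zero inner weight.

\begin{theorem}[Hardness]\label{th:hard}
Assume the planted clique hypothesis. Let $\sigma$ be the logistic function or the ReLU, let $q\ge40$, and let
\[
\beta>\frac s{s+\nu+1/4}.
\]
Then no polynomial-time method has error $\Ord(\rho^\beta)$ on all admissible problems with $\delta=\rho$ in which $F$ is linear and $G$ is a neural operator with size exponent $q$.
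\end{theorem}
\begin{proof}
Suppose that such a method exists. Choose a rational $\iota\in(0,\frac1{20}]$ with
\begin{equation}\label{eq:iota}
\beta\,(s+\nu+\tfrac14-\tfrac52\iota)>s .
\end{equation}

\emph{The input.}
Given a graph, form $g$ as in \eqref{eq:graphnet}. Identify $\R^n$ with $\operatorname{span}\{e_{n+1},\dots,e_{2n}\}$, and let $Q=P_{2n}-P_n$. Let $\y_*$ be the first basis vector of $\Y$. Put $h=\rr n^{-\nu}$ and $\zeta=L_0(2n)^{-s}$. For $\x\in\D$ we have $Q\x/h\in B$. Define
\[
G_0[\x]:=\frac{\zeta h}{\kappa^{5/2}}\;g(Q\x/h)\,\y_*,\qquad
\y:=\frac{R\zeta^2}{1600}\,\y_*,\qquad
\rho_0:=\frac{3\vartheta n\zeta h}{\kappa^{5/2}} .
\]
Choose a rational $\delta=\rho\in[2\rho_0,3\rho_0]$. Then
\begin{equation}\label{eq:rhosize}
\rho\asymp n^{-(s+\nu+1/4)+5\iota/2}\log^2n .
\end{equation}

For the ReLU, $S_{2\vartheta}$ is a difference of two neurons. For the logistic function, approximate $S_{2\vartheta}$ on $[-\sqrt n,\sqrt n]$ by \eqref{eq:stair} with $\Delta=1/(5n)$. This changes $g$ by at most $n$ on $B$. After rounding the coefficients, we obtain in polynomial time a neural operator $G$ with $\sup_\D\norm{G-G_0}\le\rho_0$. We also round $\y$ to $\yd$ with error at most $\delta$.

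The operator $G$ has $\Ord(n^{7/2})$ neurons, and its coefficients have norm $\Ord(n^{\nu+3/2})$. For large $n$, \eqref{eq:rhosize} gives $1/\rho\ge n^{\nu+1/8}$. So $G$ has size exponent $40$.

\emph{The test.}
Run the method on this input, and stop it at its polynomial time bound. If it returns $\hat\x$ with $Q\hat\x\ne0$, put $u=Q\hat\x/\norm{Q\hat\x}$ and compute $g(u)$ up to an error of $1$. Report a clique exactly if the result exceeds $2n$. In all other cases report the null model. By Lemma~\ref{le:planted}, the error probability in the null model is $o(1)$.

\emph{The planted model.}
Assume the event of Lemma~\ref{le:planted}, and put
\[
\zeta':=\zeta\Lambda\kappa^{-5/2}\in[\zeta/40,\zeta],\qquad
F[\x]:=\zeta'\inner v\x\,\y_*,\qquad
\xdag:=\frac{R\zeta^2}{1600\,\zeta'}\,v .
\]
The operator $F$ is linear. It satisfies \eqref{eq:smoothing}, because $F=FP_{2n}$ and $\norm F\le L_0(2n)^{-s}$. We have $F[\xdag]=\y$ and $\xdag=-F^*\omega$ with $\norm\omega=R\zeta^2/(40\zeta')^2\le R$. In particular $\xdag\in L_0R\K_s\subseteq\D$. By \eqref{eq:planted}, $\sup_\D\norm{F-G}\le2\rho_0\le\rho$. So the problem is admissible.

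By \eqref{eq:iota} and \eqref{eq:rhosize}, $\rho^\beta=o(n^{-s})$, whereas $\norm{\xdag}\ge cn^{-s}$. For large $n$, the output therefore satisfies $\norm{\hat\x-\xdag}\le\frac12\norm{\xdag}$ with probability at least $\frac23$. Then $\inner vu\ge\frac13$. Since $\kappa^{5/2}\ge n^{9/8}$,
\[
g(u)\ge\kappa^{5/2}/120-3\vartheta n>3n
\]
for large $n$. The sum of the error probabilities is thus at most $\frac13+o(1)$, contrary to the hypothesis.
\end{proof}

We can now answer the question of the introduction for affine and for sufficiently smooth operators.

\begin{corollary}[The required accuracy]\label{co:main}
Assume the planted clique hypothesis. Let $k=\infty$ or $k\nu\ge s+\frac14$, and consider logistic or ReLU neural operators with a fixed size exponent $q\ge40$.
\begin{enumerate}
\item For $\rho=\delta$, the supremum of all $\beta$ for which some polynomial-time method has error $\Ord(\delta^\beta)$ equals
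\[
\min\Big\{\frac12,\ \frac s{s+\nu+1/4}\Big\}.
\]
\item Let $a\ge1$ and $a_*=(s+\nu+\frac14)/(2s)$. Under the condition $\rho\le\delta^a$, the error $\Ord(\sqrt\delta)$ is attainable in polynomial time if $a>a_*$, and is not attainable if $a<a_*$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, by Theorems~\ref{th:upper} and~\ref{th:hard}, it remains to exclude $\beta>\frac12$. Let $F[\x]=\sqrt{\delta/R}\,\inner{e_1}\x\y_*$ and $\yd=0$. Let $G$ be a neural operator within $\rho$ of $F$ on $\D$, given by \eqref{eq:stair} or by two ReLU neurons. Both $\xdag=\pm\sqrt{R\delta}\,e_1$ are admissible for this input, so the error is at least $\sqrt{R\delta}$.

For the second part, note that $a>a_*$ means $1/(2a)<\beta_*$, so Theorem~\ref{th:upper} applies. Suppose that a method exists for some $a<a_*$, which we may increase to a rational number below $a_*$. On a problem with $\delta=\rho$, run it with a declared noise level in $[\rho^{1/a},2\rho^{1/a}]$. Its error is $\Ord(\rho^{1/(2a)})$, which contradicts Theorem~\ref{th:hard}.
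\end{proof}

\begin{remark}
Let $\nu>s-\frac14$. By Remark~\ref{re:classical} and Theorem~\ref{th:hard}, approximate minimizers of \eqref{eq:tik} with $\alpha=\rho=\delta$ and $\eta=\delta^2$ cannot be computed in polynomial time, unless the hypothesis fails. This includes linear problems on a ball of $\X$ with $s<\frac14$.

The hard surrogates are compatible with the sensor architecture of \cite{SVY}. In a Sobolev space of continuous functions, obtain $(e_j)$ by orthonormalizing the representers of the point evaluations at a dense sequence. Take for $\y_*$ a normalized trunk neuron. Then each $\inner{\w_j}\cdot$ is a finite combination of point evaluations, and each $\y_j$ is a multiple of a trunk neuron.
\end{remark}

\section{Surrogates that are accessed by evaluations}\label{sec:black}

We now allow any continuous surrogate satisfying \eqref{eq:errors}, but the method does not see its representation. It may query at most $M$ adaptively chosen points of $\D$. A query returns the germ of $G$ at the point, hence its value and all derivatives that exist. All other computations are free. This covers gradient methods based on backpropagation, Gauss--Newton methods and ensemble methods, as long as they stay in $\D$. Let $\mathcal E(\delta,\rho,M)$ be the infimum of the errors of such methods.

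\subsection{Gradients from random directions}

We use concentration on the sphere \cite[Theorem 5.1.4]{Ver}. If $u$ is uniform on $S^{n-1}$ and $r$ is $\lambda$-Lipschitz with mean zero, then
\begin{equation}\label{eq:levy}
\Prob(|r(u)|>\lambda t)\le2\exp(-cnt^2).
\end{equation}
The second estimate in the next proof is a known property of random polytopes \cite{Glu}; we include the short argument.

\begin{lemma}\label{le:random}
Let $g$ satisfy \eqref{eq:model} with $r$ odd and $\lambda$-Lipschitz. Let $n\ge2$, $N\ge n^2$ and $m=\min\{n,\log N\}$. Draw $u_1,\dots,u_N$ independently and uniformly from $S^{n-1}$, and let $\hat v$ minimize $v'\mapsto\max_i|g(u_i)-\inner{v'}{u_i}|$. With probability at least $1-C/N$,
\[
|\hat v-v|\le C\big(\ve\sqrt{n/m}+\lambda\big).
\]
\end{lemma}
\begin{proof}
We have $|r|\le\lambda$ on $B$. Together with \eqref{eq:levy} and a union bound, this gives $\max_i|r(u_i)|\le C\lambda\sqrt{m/n}$ with probability at least $1-2/N$.

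Next fix a unit vector $z$, and write $u=Z/|Z|$ in coordinates whose first axis is $z$. If $|Z_1|\ge\frac12\sqrt m$ and $\sum_{i\ge2}Z_i^2\le2n$, then $|\inner uz|\ge\frac13\sqrt{m/n}$. This event has probability at least $c\exp(-m/4)\ge cN^{-1/4}$. The sphere has a net of mesh $1/(6\sqrt n)$ with at most $(13\sqrt n)^n$ points. Since $m\ge1$, we obtain
\[
\max_i|\inner{u_i}z|\ge\tfrac16\sqrt{m/n}\,|z|\quad\text{for all }z\in\R^n,
\]
except with probability $(13\sqrt n)^n\exp(-cN^{3/4})\le C/N$. Here we used $n\le\sqrt N$.

By minimality, $\max_i|\inner{\hat v-v}{u_i}|\le2(\ve+C\lambda\sqrt{m/n})$. The claim follows with $z=\hat v-v$.
\end{proof}

\subsection{The exact rate}

The lower bound below uses the technique of a hidden random direction from \cite{SV,RL,PPTG}.

\begin{theorem}[Rates from evaluations]\label{th:black}
For $M\ge\rho^{-4-2/s}$,
\begin{equation}\label{eq:black}
\mathcal E(\delta,\rho,M)\asymp\sqrt{\delta+\rho}+\Big(\frac\rho{\sqrt{\log M}}\Big)^{\frac s{s+\bar\nu+1/2}} .
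\end{equation}
The upper bound uses only values of $G$. The lower bound holds for all $M\ge2$. If $\bar\nu=\nu$, it holds already for affine $F$ and ReLU neural operators with two neurons.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Let $e$ be the right hand side of \eqref{eq:black}. With constants $C_*\ge1$ and $0<h_0\le\rr-2L_0R$, put
\[
n=\lfloor(C_*e)^{-1/s}\rfloor,\qquad h=h_0n^{-\bar\nu},\qquad N=\lceil\sqrt M\rceil .
\]
Then $2\le n\le\rho^{-1/(2s)}$, $N\ge\rho^{-2}n^2$ and $T\le C\rho^{-1}\log(1/\rho)$. In each step of \eqref{eq:iteration}, apply Lemma~\ref{le:random} to $g_h$ with fresh directions. By Lemma~\ref{le:difference}, and since $\bar\nu\le s$ and $en^s\le1/C_*$,
\[
n^s|\hat v-v|\le\frac C{h_0}\Big(\rho\,n^{s+\bar\nu}+\frac{\rho\,n^{s+\bar\nu+1/2}}{\sqrt{\log M}}\Big)+Ch_0^k\le\frac C{h_0C_*}+Ch_0^k .
\]
Choose first $h_0$ small and then $C_*$ large. Then \eqref{eq:adjoint} holds in all steps, except with probability $CT/N\le\frac13$. The method stops if a query would leave $\D$, which can happen only after such a failure. It uses at most $CTN\le M$ evaluations, and Lemma~\ref{le:iteration} gives the error $Ce$.

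\emph{Lower bound, first term.}
Let $\y_*\in\Y$ be a unit vector, $\zeta=\sqrt{(\delta+\rho)/R}$, $G[\x]=\zeta\inner{e_1}\x\y_*$ and $\yd=0$. The two problems with $F_\pm=G\mp\rho\y_*$ and $\xdag_\pm=\pm R\zeta e_1$ are admissible, since $F_\pm[\xdag_\pm]=\pm\delta\y_*$. They have the same surrogate and data, so $\mathcal E\ge R\zeta$.

\emph{Lower bound, second term.}
With a large $C_*$ and a small $c_0$, put
\[
n=\Big\lceil C_*\big(\sqrt{\log M}/\rho\big)^{1/(s+\bar\nu+1/2)}\Big\rceil,\qquad\zeta=c_0n^{-s},\qquad h=\rr n^{-\bar\nu},\qquad Q=P_{2n}-P_n .
\]
If $\bar\nu=\nu$, let $\chi\equiv1$. Otherwise fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For a unit vector $v$ in the range of $Q$ define
\[
F_v[\x]=\zeta\inner v\x\,\chi\Big(\frac{\norm{Q\x}^2}{h^2}\Big)\y_*,\qquad
G_v[\x]=\zeta S_{\rho/\zeta}(\inner v\x)\,\chi\Big(\frac{\norm{Q\x}^2}{h^2}\Big)\y_* .
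\]
Then $\norm{F_v-G_v}\le\rho$ everywhere. If $\bar\nu=\nu$, the operator $F_v$ is linear and $G_v$ consists of two ReLU neurons. Otherwise $\bar\nu=s/k$, and scaling gives
\[
\norm{F_v^{(j)}}\le C\zeta h^{1-j}\le Cc_0n^{(j-1)s/k-s},\qquad1\le j\le k+1 .
\]
In both cases $F_v'=F_v'Q$. So the smoothness conditions and \eqref{eq:smoothing} hold if $c_0$ is small. We may also assume $R\zeta<h$. Then $\xdag_v=R\zeta v$ equals $F_v'[\xdag_v]^*(R\y_*)$ and lies in $\D$. The exact data $\yd=R\zeta^2\y_*$ do not depend on $v$.

Let $v$ be uniformly distributed. For fixed $\x\in\D$, the germ of $G_v$ at $\x$ is zero unless $\norm{Q\x}\le2h$ and $|\inner v\x|\ge\rho/\zeta$. By \eqref{eq:levy}, this has probability at most
\[
2\exp\Big(-\frac{cn\rho^2}{\zeta^2h^2}\Big)\le2\exp\big(-c\rho^2n^{2s+2\bar\nu+1}\big)\le\frac1{10M},
\]
provided $C_*$ is large.

Fix the random choices of a method, and run it with the surrogate $0$. Its queries and its output $\hat\x$ do not depend on $v$. With probability at least $\frac9{10}$ over $v$, the run with $G_v$ is identical. The inequality $\norm{\hat\x-R\zeta v}<R\zeta$ implies $\inner{\hat\x}v>0$, which has probability at most $\frac12$. Averaged over $v$ and the random choices, the probability of an error below $R\zeta$ is at most $\frac35<\frac23$. Hence $\mathcal E\ge R\zeta$, which is a constant multiple of the second term in \eqref{eq:black}.
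\end{proof}

\begin{remark}
Let $\rho=\delta$. By Theorem~\ref{th:black}, polynomially many evaluations give the rate $\Ord(\sqrt\delta)$ if $\bar\nu\le s-\frac12$. Otherwise this rate requires
\[
\log M\ge c\,\delta^{-(\bar\nu+1/2-s)/s}.
\]
For $k=1$ we have $\bar\nu=s$. With a Lipschitz derivative alone, every method of this section therefore needs $\exp(c\,\delta^{-1/(2s)})$ evaluations in the worst case to find the approximate minimizers of Remark~\ref{re:classical}. This holds for every $s$, even if $G$ is accurate on a whole ball.
\end{remark}

\begin{example}
In Examples~\ref{ex:a} and~\ref{ex:c} we can take $s=2$, $\nu=0$ and $k=2$, so that $\bar\nu=1\le s-\frac12$. Assume the source condition with $R<\min\{1/L_1,\rr/(2L_0)\}$. Then \emph{every} surrogate that is accurate to $\rho\sim\delta$ on the ball yields the error $\Ord(\sqrt\delta)$ after polynomially many evaluations, however inaccurate its derivative is. For these two examples, the balance $\rho\sim\delta$ proposed in \cite{SVY} can thus be realized without global minimization.
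\end{example}

\section*{Conclusion}

The accuracy that a surrogate needs depends on how the reconstruction is computed. For affine or sufficiently smooth operators ($k\nu\ge s+\frac14$), there are three regimes. Relative to global minimization, evaluation-based methods need an accuracy that is better by a factor $n^{1/2}$ in the finite dimensional gradient problem, where $n$ is the number of resolved modes. Polynomial-time methods that know the weights of a one-hidden-layer branch network need only a factor $n^{1/4}$. The exponent $\frac14$ is optimal under the planted clique hypothesis.

For finite $k$ with $k\nu<s+\frac14$, our polynomial-time bounds do not match in general. For instance, if $k=1$ and $\nu=s$, they place the optimal exponent between $s/(2s+\frac13)$ and $s/(2s+\frac14)$. Theorem~\ref{th:bernstein} does not cover deeper branch networks. The lower bounds use operators with large null spaces and surrogates that are constructed rather than trained, so a particular inverse problem may be easier. Finally, we have not optimized the degrees of the polynomial running times.

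\end{document}
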